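# MIXTURE FLOW MAPS ARE NEARLY PIECEWISE AFFINE: FROM SOFT TO HARD CONDITIONING AT THE PRICE OF THE LABEL ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each component of a Gaussian mixture has an affine flow map, but the flow map of the mixture is nonlinear. Anonymous (2027) analyze the mixture map and build their generator, GMRFlow, on the component maps. We ask how far apart these are on the same noise seed. We prove that the mixture map is a switch among the $K$ affine maps, up to a mean squared error of $60\,s^2\log K$, where $s^2$ is the largest directional variance of a generated component. The bound does not depend on the dimension, the ranks, the means, or the orientations of the subspaces. Its order is optimal, and for a common isotropic covariance we obtain the sharp constant $2$. We then allow arbitrary data and an arbitrary $K$-valued label. There the conditional and unconditional inverse flow maps differ by $O(\log K\log\log K)$ in mean square, which is optimal up to the last factor. The main tool is a transport–entropy inequality for probability flows that requires no regularity of the reference distribution.

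## 1 INTRODUCTION

A one-step generator approximates the flow map that carries a noise seed to a sample. Anonymous (2027) use low-rank Gaussian mixtures for this task in two ways. Their theory treats *soft conditioning*, in which the velocity is a posterior average over components. It approximates the resulting flow map with a deep residual network, under a global one-sided bound on the velocity Jacobian. Their algorithm, GMRFlow, uses *hard conditioning*. It draws a cluster label, applies the affine flow map of that cluster's Gaussian fit, and adds a learned correction.

For an exact Gaussian mixture, the soft and hard constructions generate the same distribution. This says little about the maps, since a rotation of the seed also preserves the distribution. Moreover, a soft trajectory is steered by competing components until its label is decided, and the Jacobians along the way do not commute. The first question is therefore: *If the soft flow sends a seed into component $k$, does it produce the sample that the affine map of component $k$ would have produced from that seed?*

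The clusters used in practice are not Gaussian. This raises a second question: *For arbitrary data, how much can a $K$-valued label change the correspondence between seeds and samples?*

### 1.1 CONTRIBUTIONS

**A switching theorem for mixture flow maps.** For Gaussian mixtures with arbitrary, possibly singular, covariances, the first answer is yes. Between any two times, the squared error is controlled by the information about the label gained between those times (Theorem 4.2). No separation condition or Lipschitz bound on the mixture velocity is assumed.

**Sharp constants and lower bounds.** For a common isotropic covariance, the optimal constant is $2$, and the same bound also controls the inverse Jacobian (Theorem 5.1). An error of order $\log K$ can remain even after the affine maps are refitted (Theorem 5.2).

**A nearly optimal bound for arbitrary clusters.** Inverting a sample with and without its label gives two seeds at mean squared distance $O(\log K\log\log K)$, with a universal constant (Theorem 6.1). Each seed has mean squared norm equal to the ambient dimension.

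## 2 RELATED WORK

**Stability of Probability Flow Maps.** Up to a change of variables, the flow map is the heat-flow map of Kim & Milman (2012), whose Lipschitz properties were developed by Mikulincer & Shenfeld (2023). Chewi et al. (2025) prove its stability in relative Fisher information. The closest result is Theorem 3.3 of Chewi et al. (2026):
$$\|T^\mu-T^\nu\|^2_{L^2(\mathcal N(0,I))}\le 2L_0(\mu)^2\,\mathrm{KL}(\nu\|\mu),$$
where $L_0(\mu)$ is a Lipschitz bound for the flow map of the reference law $\mu$. This does not give a uniform bound for mixtures. If $\mu$ is a component, the relative entropy grows with the separation. If $\mu$ is the mixture, $L_0(\mu)$ does. Our inequality places the regularity assumption on the *first* argument of the relative entropy, and it averages over the seeds that reach that law.

**Transport–Entropy Inequalities.** Kolesnikov (2010, inequality (16)) gives an extension of the inequality of Talagrand (1996) to pairs of *optimal* maps onto a Gaussian. The proof uses $\operatorname{tr}(Z-I)-\log\det Z\ge0$, which holds when $Z$ is a product of two positive definite matrices. We borrow this quantity from that work and from Cordero-Erausquin (2002). For probability flows, $Z$ is an ordered product of a continuum of matrices, so their sign argument does not apply. We prove a time-averaged replacement. Differentiating Wasserstein distances along flows follows Otto & Villani (2000) and Ambrosio et al. (2008).

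**Mixture Structure in Diffusion Models.** Biroli et al. (2024) and Li & Chen (2024) study when a trajectory commits to a component. Wang & Vastola (2024) observe that Gaussian approximations predict much of a sampling trajectory. We bound the seed-by-seed error of the component maps, including over the period before commitment.

## 3 PRELIMINARIES

**Notation.** Every data law on $\mathbb R^D$ is assumed to satisfy $\mathbb E\exp(c\|x\|^2)<\infty$ for some $c>0$. The value of $c$ appears in none of our theorems, and $C$ denotes a universal constant. The data law is $p=\sum_{j=1}^K\pi_jq^j$, with label $k$. Let $x_t=(1-t)x_0+t\varepsilon$, where $\varepsilon\sim\mathcal N(0,I)$ is independent of $(x_0,k)$. Its density is $\rho_t$, its density given $k=j$ is $\rho^j_t$, and the label posterior is $\gamma_j(x,t)=\pi_j\rho_t^j(x)/\rho_t(x)$. The mutual information between $k$ and $x_t$ is
$$\mathcal I(t)=\sum_j\pi_j\,\mathrm{KL}(\rho^j_t\|\rho_t)\le H(\pi)\le\log K,\qquad \mathcal I(1)=0 .$$

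**Flow Maps.** For $0<r\le t\le1$, the map $X(\cdot,r,t)$ follows the velocity $\mathbb E[\varepsilon-x_0\mid x_t=z]$ from time $t$ to time $r$. We write $X_j$ for the same map with $q^j$ in place of $p$. If $q^j=\mathcal N(\mu_j,\Sigma_j)$, this is the analytic map of GMRFlow,
$$X_j^{\mathrm G}(z,r,t)=(1-r)\mu_j+C_{j,r}^{1/2}C_{j,t}^{-1/2}\big(z-(1-t)\mu_j\big),\qquad C_{j,t}=t^2I+(1-t)^2\Sigma_j .$$
Omitted time arguments mean $(r,t)=(\epsilon,1)$, for an arbitrary truncation time $\epsilon\in(0,1)$.

**Rescaled Flow.** For $\lambda\ge0$, let $p_\lambda$ be the density of $\lambda x_0+\varepsilon$ when $x_0\sim p$, and put $m^p_\lambda(w)=\mathbb E[x_0\mid\lambda x_0+\varepsilon=w]$. The substitution $\lambda=(1-t)/t$, $w=z/t$ turns the flow into $\dot w=m^p_\lambda(w)$. Let $T^p_{a\to b}$ be its solution map from level $a$ to level $b$. Then
$$X(z,r,t)=r\,T^p_{a\to b}(z/t),\qquad a=\frac{1-t}{t},\quad b=\frac{1-r}{r}.\tag{1}$$
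The Jacobian of the velocity is
$$B^p_\lambda(w)=\nabla m^p_\lambda(w)=\lambda\operatorname{Cov}(x_0\mid\lambda x_0+\varepsilon=w)\succeq0 .$$
Hence $T^p_{b\to a}$ is $1$-Lipschitz whenever $a\le b$.

## 4 Switching Between Component Flow Maps

This section compares the soft and hard flow maps on a common seed. For $\sigma\ge0$, write
$$\Theta(\lambda)=1+\lambda^2\sigma^2,\qquad \sigma_t^2=t^2+(1-t)^2\sigma^2 .$$

**Definition 4.1** (Regular component). A law $q$ is *$\sigma$-regular* if $B^q_\lambda(w)\preceq\frac{\lambda\sigma^2}{\Theta(\lambda)}I$ for all $w$ and all $\lambda\ge0$.

A Gaussian of any rank with $\|\Sigma\|_{\rm op}\le\sigma^2$ is $\sigma$-regular, because its posterior covariance is $\Sigma(I+\lambda^2\Sigma)^{-1}$. By the Brascamp–Lieb inequality, so is every $\sigma^{-2}$-strongly log-concave law on an affine subspace.

Draw $z\sim\rho_t$, compute $x=X(z,r,t)$, and then draw $k$ with probabilities $\gamma_j(x,r)$. We call $k$ the *output label*. Expectations in Sections 4 and 5 refer to this joint law.

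**Theorem 4.2** (Switching bound). *If $q^j$ is $\sigma$-regular, then, whatever the other components are,*
$$\mathbb E\big[\|X(z,r,t)-X_j(z,r,t)\|^2\,\big|\,k=j\big]\le60\,\frac{t^2\sigma_r^2}{\sigma_t^2}\Big(\mathrm{KL}(\rho^j_r\|\rho_r)-\mathrm{KL}(\rho^j_t\|\rho_t)\Big).$$
*If all components are $\sigma$-regular, then*
$$\mathbb E\|X(z,r,t)-X_k(z,r,t)\|^2\le60\,\frac{t^2\sigma_r^2}{\sigma_t^2}\big(\mathcal I(r)-\mathcal I(t)\big).$$

Taking $(r,t)=(\epsilon,1)$ gives the one-step case.

**Corollary 4.3** (One-step generation is nearly piecewise affine). *For every Gaussian mixture with $\max_j\|\Sigma_j\|_{\rm op}\le\sigma^2$,*
$$\mathbb E_{z\sim\mathcal N(0,I)}\min_j\big\|X(z)-(1-\epsilon)\mu_j-C_{j,\epsilon}^{1/2}z\big\|^2\le60\,\sigma_\epsilon^2H(\pi)\le60\,\sigma_\epsilon^2\log K.$$

*Proof sketch.* We run both flows from a sample of $q^j$ back toward noise. An entropy identity controls their distance up to the term $\operatorname{tr}(Z-I)-\log\det Z$, where $Z$ is their relative Jacobian. A matrix differential inequality shows that a weighted time average of this term is nonnegative. This settles intervals on which $\Theta$ changes by a bounded factor, even if the mixture has structure at arbitrarily many scales inside them. The errors from successive intervals then form a geometric series. Appendix A contains the full proof. □

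**Remark 4.4.** Suppose each $\Sigma_j$ has $d^*$ eigenvalues of order $\sigma^2$. The total variance of a generated component is then at least of order $d^*\sigma_\epsilon^2$, so the relative squared error is $O(\log K/d^*)$. When $d^*\gg\log K$, the soft flow does little beyond choosing a label and applying its affine map.

**Remark 4.5.** The proof never uses that $q^j$ is a component of $p$. The first bound holds for any law $p$ and any $\sigma$-regular law $q^j$, provided $z$ is the preimage under $X(\cdot,r,t)$ of a sample from $\rho^j_r$.

## 5 Sharp Constants and Lower Bounds

When the components share an isotropic covariance, a single interval suffices, and the argument also controls derivatives.

**Theorem 5.1** (Sharp bound for isotropic mixtures). *If $q^j=\mathcal N(\mu_j,\sigma^2I)$ for all $j$, then*
$$\mathbb E\Big[\sigma_\epsilon^{-2}\|X(z)-X^{\mathrm G}_k(z)\|^2+\big\|\sigma_\epsilon(\nabla X(z))^{-1}-I\big\|_F^2\Big]\le2\,\mathcal I(\epsilon)\le2\log K.$$

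**Theorem 5.2** (Lower bounds). *Fix $\sigma\ge0$ and $\epsilon\in(0,1)$, and consider mixtures as in Theorem 5.1.*

*(a) With $\xi\sim\mathcal N(0,I_K)$, the supremum of $\mathbb E\min_j\|X(z)-X_j^{\mathrm G}(z)\|^2$ over $K$-component mixtures is at least*
$$\sigma_\epsilon^2\big(\mathbb E\max_i\xi_i\big)^2=(2-o(1))\,\sigma_\epsilon^2\log K\qquad(K\to\infty).$$

*(b) For $K=2^n$, there is a mixture such that all affine maps $A_1,\dots,A_K$ satisfy $\mathbb E\|X(z)-A_k(z)\|^2\ge c_0\,\sigma_\epsilon^2\log K$, where $c_0>0$ is universal.*

Thus neither the constant in Theorem 5.1 nor the order in Corollary 4.3 can be improved. Both theorems are proved in Appendix B.

## 6 Arbitrary Data and Arbitrary Clusters

We now drop the regularity of the components. The label may come from $K$-means, from a feature extractor, or from a randomized classifier. A component's own flow map may then be arbitrarily steep, so we compare the two flows in seed space.

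**Theorem 6.1** (Effect of a label on the seed). *For every data law, every label with $K\ge2$ values, and every $\epsilon\in(0,1)$,*
$$\mathbb E\big\|X^{-1}(x_\epsilon)-X_k^{-1}(x_\epsilon)\big\|^2\le C\log K\,\log\log(8K).$$

*Proof sketch.* We transport the likelihood ratio along the unconditional flow and view it as a function of the pair (data, noise). Ornstein–Uhlenbeck smoothing of the noise variable turns a function of one noise level into a function of another. This yields an exact entropy identity for the changes of the ratio, summed over all noise levels. Gaussian smoothing makes the changes across a long lag negligible once the lag exceeds a multiple of $\log\log K$. Appendix C contains the full proof. □

In the example of Theorem 5.2(a), every $X_j$ multiplies distances by $\sigma_\epsilon$. The left side can therefore reach $(2-o(1))\log K$.

Conditioning on $x_\epsilon$ and applying Jensen's inequality gives an explicit approximation to the inverse flow map.

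**Corollary 6.2** (Inversion in one layer). *For every Gaussian mixture with $K\ge2$ components, with no restriction on its parameters,*
$$\mathbb E_{x\sim\rho_\epsilon}\Big\|X^{-1}(x)-\sum_j\gamma_j(x,\epsilon)\,C_{j,\epsilon}^{-1/2}\big(x-(1-\epsilon)\mu_j\big)\Big\|^2\le C\log K\,\log\log(8K).$$

## 7 Conclusion

For Gaussian mixtures, soft and hard conditioning agree seed by seed up to an error set by the entropy of the label. For arbitrary data, their inverses agree up to nearly the same order in $K$. These results concern exact flow maps rather than trained networks. We give no closed form for the rule that assigns a label to a seed, and we do not know whether the $\log\log K$ factor in Theorem 6.1 is necessary.

# Appendix

## A Proofs in Section 4

### A.1 Preliminary Facts

Let $\varphi$ be the standard Gaussian density. Then $p_\lambda=e^{\psi^p_\lambda}\varphi$, where
$$\psi^p_\lambda(w)=\log\int e^{\lambda\langle w,x\rangle-\lambda^2\|x\|^2/2}\,p(dx)$$
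is convex with gradient $\lambda m^p_\lambda$.

For $\lambda$ in a bounded interval, Jensen's inequality and completion of the square give $-O(1+\|w\|)\le\psi^p_\lambda(w)\le\|w\|^2/2$. The posterior at $w$ has density at most $\exp(\|w\|^2/2-\psi^p_\lambda(w))$ relative to $p$. Applying Jensen's inequality to $e^{c\|x\|^2}$, its second moment is $O(1+\|w\|^2)$.

Thus $m^p_\lambda$ is smooth with at most linear growth, while $B^p_\lambda$ and $\log p_\lambda$ grow at most quadratically. The maps $T^p_{a\to b}$ are therefore global diffeomorphisms of linear growth, and they push $p_a$ to $p_b$ by the continuity equation. These bounds justify the integrations by parts and the differentiations under expectations below.

If $q$ is $\sigma$-regular, then $B^q_\lambda\preceq\frac{\dot\Theta}{2\Theta}I$, and Grönwall's inequality gives
$$\operatorname{Lip}(T^q_{a\to b})\le\sqrt{\Theta(b)/\Theta(a)}\qquad(a\le b).\tag{2}$$

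We also use a scalar comparison. If $\eta$ is Lipschitz on $[a,b]\subset[0,\infty)$, with $\eta(b)=0$, and $M\ge0$, then
$$\eta-\lambda\dot\eta\le M\ \text{ a.e.}\quad\Longrightarrow\quad\eta(a)\le M.\tag{3}$$
For $a>0$, integrate $(\eta/\lambda)'\ge-M/\lambda^2$ from $a$ to $b$. The case $a=0$ follows by continuity.

### A.2 Auxiliary Lemmas

Fix laws $p,q$ and a level $b>0$. For $W\sim q_b$ and $0\le\lambda\le b$, define
$$u_\lambda=T^p_{b\to\lambda}(W),\qquad w_\lambda=T^q_{b\to\lambda}(W),\qquad\mathcal K(\lambda)=\mathrm{KL}(q_\lambda\|p_\lambda).$$
Then $w_\lambda\sim q_\lambda$. Let $\tilde q_\lambda$ be the density of $u_\lambda$. The function $\mathcal K$ is finite, vanishes at $0$, and is nondecreasing by data processing. Since diffeomorphisms preserve relative entropy,
$$\mathrm{KL}(\tilde q_\lambda\|p_\lambda)=\mathcal K(b).\tag{4}$$

For a coupling $(u,w)$ of $\tilde q_\lambda$ and $q_\lambda$, define its *defect*
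$$\delta=\int\tilde q_\lambda\log\tilde q_\lambda-\int q_\lambda\log q_\lambda-\mathbb E\langle\nabla\log q_\lambda(w),u-w\rangle .$$

**Lemma A.1** (Entropy inequality for couplings). *Every such coupling satisfies*
$$\tfrac12\mathbb E\|u-w\|^2-\lambda\,\mathbb E\langle u-w,m^p_\lambda(u)-m^q_\lambda(w)\rangle+\delta\le\mathcal K(b)-\mathcal K(\lambda).$$

*Proof.* By (4) and $\nabla\log q_\lambda(w)=\lambda m^q_\lambda(w)-w$,
$$\mathcal K(b)-\mathcal K(\lambda)=\delta+\mathbb E\langle\lambda m_\lambda^q(w)-w,u-w\rangle+\mathbb E[\log p_\lambda(w)-\log p_\lambda(u)].$$
Convexity of $\psi^p_\lambda$ gives
$$\log p_\lambda(w)-\log p_\lambda(u)\ge\langle w-\lambda m^p_\lambda(u),u-w\rangle+\tfrac12\|u-w\|^2 .$$
Substituting this into the identity proves the lemma. □

We apply Lemma A.1 first to the optimal coupling and then to the flow coupling.

**Lemma A.2** (Distance between the marginals). *For $0\le a\le b$, we have $W_2^2(\tilde q_a,q_a)\le2(\mathcal K(b)-\mathcal K(a))$.*

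*Proof.* We use the above-tangent inequality for entropy (Ambrosio et al., 2008, Sections 10.1 and 10.4). Let $f,g$ be densities with finite entropies and second moments, let $f$ have finite Fisher information, and let $R$ be the optimal map from $f$ to $g$. Then
$$\int g\log g\ge\int f\log f+\int\langle\nabla f,R-\mathrm{id}\rangle .$$
In our notation, the optimal coupling has $\delta\ge0$.

The function $\eta(\lambda)=\frac12W_2^2(\tilde q_\lambda,q_\lambda)$ is Lipschitz on $[0,b]$ and vanishes at $b$. Fix an interior point $\lambda$ where it is differentiable, and an optimal coupling $(u,w)$ at that level. Move $u$ with the $p$-flow and $w$ with the $q$-flow. Half their mean squared distance is a $C^1$ function that lies above $\eta$ and touches it at $\lambda$. Hence
$$\dot\eta(\lambda)=\mathbb E\langle u-w,m_\lambda^p(u)-m_\lambda^q(w)\rangle .$$
Lemma A.1 now gives $\eta-\lambda\dot\eta\le\mathcal K(b)-\mathcal K(a)$ almost everywhere on $[a,b]$, and (3) applies. □

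**Lemma A.3** (Distance between the trajectories). *If $q$ is $\sigma$-regular and $0\le a\le b$, then*
$$\|T^p_{b\to a}-T^q_{b\to a}\|^2_{L^2(q_b)}\le2\,\frac{\Theta(b)}{\Theta(a)}\big(\mathcal K(b)-\mathcal K(a)\big).$$
*If $q$ is a point mass, then moreover*
$$\mathbb E\|u_0-w_0\|^2+\mathbb E\|\nabla T^p_{b\to0}(W)-I\|_F^2\le2\,\mathcal K(b).\tag{5}$$

*Proof.* Put $\kappa=\mathcal K(b)-\mathcal K(a)$ and $\eta(\lambda)=\frac12\mathbb E\|u_\lambda-w_\lambda\|^2$.

*Step 1: the defect of the flow coupling.* The map $T^p_{b\to\lambda}\circ T^q_{\lambda\to b}$ sends $w_\lambda$ to $u_\lambda$ and is Lipschitz by (2). Let $Z_\lambda$ be its Jacobian at $w_\lambda$, and set
$$G_\lambda=Z_\lambda-I,\qquad\Psi_\lambda=\operatorname{tr}G_\lambda-\log\det Z_\lambda .$$
By change of variables, the entropy difference in $\delta$ equals $-\mathbb E\log\det Z_\lambda$. By integration by parts, the remaining term equals $\mathbb E\operatorname{tr}G_\lambda$. Thus $\delta=\mathbb E\Psi_\lambda$, and Lemma A.1 gives
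$$\mathbb E\Psi_\lambda\le\kappa-\eta(\lambda)+\lambda\dot\eta(\lambda)\qquad(a\le\lambda\le b).\tag{6}$$

*Step 2: a pathwise lower bound.* Abbreviate $P=B^p_\lambda(u_\lambda)$ and $Q=B^q_\lambda(w_\lambda)$, which are symmetric. Since $Z_\lambda=(\nabla_Wu_\lambda)(\nabla_Ww_\lambda)^{-1}$, we have $\dot Z=PZ-ZQ$ and $Z_b=I$. Therefore
$$\dot\Psi=\operatorname{tr}\big((P-Q)G\big),\qquad\dot G=(P-Q)+PG-GQ.$$
Using $P\succeq0$ and $Q\preceq\frac{\dot\Theta}{2\Theta}I$, we obtain
$$\frac12\frac{d}{d\lambda}\|G\|_F^2=\dot\Psi+\operatorname{tr}(G^\top PG)-\operatorname{tr}(GQG^\top)\ge\dot\Psi-\frac{\dot\Theta}{2\Theta}\|G\|_F^2 .$$
Equivalently, $\Theta\dot\Psi\le\frac12\frac d{d\lambda}(\Theta\|G\|_F^2)$. Integrate over $[\ell,b]$ for $\ell\in[a,b]$, and integrate the left side by parts. Since $\Psi_b=0$ and $G_b=0$,
$$\Theta(\ell)\Psi_\ell+\int_\ell^b\dot\Theta(\lambda)\,\Psi_\lambda\,d\lambda\ge\tfrac12\Theta(\ell)\|G_\ell\|_F^2.\tag{7}$$

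*Step 3: combining the bounds.* Since $\dot\Theta=2\sigma^2\lambda$ and $\eta(b)=0$,
$$\int_\ell^b\dot\Theta\,(\lambda\dot\eta-\eta)\,d\lambda=-2\sigma^2\Big(\ell^2\eta(\ell)+3\int_\ell^b\lambda\eta\,d\lambda\Big)\le0 .$$
Taking expectations in (7) and inserting (6) therefore gives
$$\eta(\ell)-\ell\dot\eta(\ell)+\tfrac12\mathbb E\|G_\ell\|_F^2\le\frac{\Theta(b)}{\Theta(\ell)}\kappa\le\frac{\Theta(b)}{\Theta(a)}\kappa.\tag{8}$$
The first claim follows from (3). A point mass is $0$-regular and its flow maps are translations, so (5) is (8) with $\ell=a=0$ and $\Theta\equiv1$. □

### A.3 Proof of Theorem 4.2

*Proof.* Assume $r<t$, let $q=q^j$, and take $a,b$ from (1). Given $k=j$, the variable $W=X(z,r,t)/r$ has density $q_b$, and $z=t\,u_a$. Put $\kappa=\mathcal K(b)-\mathcal K(a)$, which is the difference of relative entropies in the theorem.

Choose $a=a_0<\dots<a_n=b$ such that $\Theta(a_i)=9^i\Theta(a)$ for $i<n$ and $\Theta(b)\le9\Theta(a_{n-1})$. Each map
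$$g_i=T^p_{a_i\to a_{i-1}}-T^q_{a_i\to a_{i-1}}$$
is $2$-Lipschitz. Lemma A.3 on $[a_{i-1},a_i]$, Lemma A.2, and Cauchy–Schwarz give
$$\begin{aligned}\|g_i(u_{a_i})\|_{L^2}&\le\|g_i\|_{L^2(q_{a_i})}+2W_2(\tilde q_{a_i},q_{a_i})\\&\le3\sqrt{2(\mathcal K(a_i)-\mathcal K(a_{i-1}))}+2\sqrt{2(\mathcal K(b)-\mathcal K(a_i))}\le\sqrt{26\kappa}.\end{aligned}$$

Let $y_i=T^q_{a_i\to b}(u_{a_i})$, so that $ry_n=X(z,r,t)$ and $ry_0=X_j(z,r,t)$. The points $y_i$ and $y_{i-1}$ are the images under $T^q_{a_{i-1}\to b}$ of two points that differ by $g_i(u_{a_i})$. By (2),
$$\|y_n-y_0\|_{L^2}\le\sqrt{\frac{\Theta(b)}{\Theta(a)}}\sum_{i\ge1}3^{-(i-1)}\sqrt{26\kappa}=\sqrt{58.5\,\frac{\Theta(b)}{\Theta(a)}\,\kappa}.$$
Since $r^2\Theta(b)/\Theta(a)=t^2\sigma_r^2/\sigma_t^2$, the first bound follows. Averaging over $j$ gives the second. □

## B Proofs in Section 5

**Lemma B.1** (Gaussian smoothing is a time change). *Let $\bar p=p*\mathcal N(0,\omega^2I)$ and $c=c(\lambda)=\sqrt{1+\lambda^2\omega^2}$. If $\lambda\mapsto w_\lambda$ is a trajectory for $p$, then $\lambda\mapsto c\,w_{\lambda/c}$ is a trajectory for $\bar p$.*

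*Proof.* Gaussian conditioning gives
$$m^{\bar p}_\lambda(w)=c^{-2}\big(m^p_{\lambda/c}(w/c)+\lambda\omega^2w\big).$$
Since $\dot c=\lambda\omega^2/c$ and $(\lambda/c)'=c^{-3}$, the derivative of $c\,w_{\lambda/c}$ equals this expression at $w=c\,w_{\lambda/c}$. □

### B.1 Proof of Theorem 5.1

*Proof.* Let $p^\circ=\sum_j\pi_j\delta_{\mu_j}$ and $b=(1-\epsilon)/\sigma_\epsilon$. By (1) and Lemma B.1,
$$X(z)=\sigma_\epsilon T^{p^\circ}_{0\to b}(z),\qquad X^{\mathrm G}_j(z)=\sigma_\epsilon(z+b\mu_j).$$
Given $k=j$, apply (5) to $p^\circ$ and $q=\delta_{\mu_j}$, with $W=X(z)/\sigma_\epsilon$. Here $u_0=z$ and $w_0=W-b\mu_j$. Also $\nabla T^{p^\circ}_{b\to0}(W)=\sigma_\epsilon(\nabla X(z))^{-1}$ and $\mathcal K(b)=\mathrm{KL}(\rho^j_\epsilon\|\rho_\epsilon)$. Averaging over $j$ proves the theorem. □

### B.2 Proof of Theorem 5.2

*Proof of (a).* Take $D=K$, equal weights, and $(1-\epsilon)\mu_j=M\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Then $X_j^{\mathrm G}(z)=M\mathbf e_j+\sigma_\epsilon z$. By symmetry, each hyperplane $\{z_i=z_j\}$ is invariant under the flow, so $X$ preserves the order of the coordinates.

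Let $i$ index the largest coordinate of $z$. Comparing the $i$-th coordinates gives
$$\|X_i^{\mathrm G}(z)-X(z)\|\ge Y:=M+\sigma_\epsilon\max_lz_l-\max_l\,(X(z))_l .$$
For $j\ne i$, projecting on $(\mathbf e_j-\mathbf e_i)/\sqrt2$ gives
$$\|X_j^{\mathrm G}(z)-X(z)\|\ge Y':=M/\sqrt2-\sigma_\epsilon\|z\| .$$

The variable $\max_l(X(z))_l-M$ has the law of $\max_l(M\mathbf e_1+\sigma_\epsilon\xi)_l-M$. This is at most $\sigma_\epsilon\|\xi\|$ in absolute value and tends to $\sigma_\epsilon\xi_1$ as $M\to\infty$. Hence $Y$ is bounded in $L^2$, $\mathbb EY\to\sigma_\epsilon\mathbb E\max_l\xi_l$, and $\mathbb E(Y-Y')_+\to0$. It follows that $\mathbb E\min(Y,Y')\to\sigma_\epsilon\mathbb E\max_l\xi_l$, and Jensen's inequality finishes the proof. □

*Proof of (b).* Take $D=n$, equal weights, and the means $\{\pm\sigma_\epsilon/(1-\epsilon)\}^n$. The law is a product, so $(X(z))_i=\sigma_\epsilon f(z_i)$, where $f$ is the increasing map from $\mathcal N(0,1)$ to $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$.

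Given $k$, the coordinates of $z$ are independent, and each has one of two fixed laws with full support. The best affine predictor of $f(z_i)$ therefore uses only $z_i$. Since $f$ is continuous and not affine, its mean squared error is at least a positive universal constant. Summing over the $n=\log_2K$ coordinates proves the claim. □

## C Proofs in Section 6

### C.1 Bounded Likelihood Ratios

**Proposition C.1.** *Let $p,q$ be compactly supported, with $\alpha\le dq/dp\le\alpha e^L$ for some $\alpha>0$ and $L\ge1$. Then, for every $b>0$,*
$$\|T^p_{b\to0}-T^q_{b\to0}\|^2_{L^2(q_b)}\le C(1+\log L)\,\mathrm{KL}(q\|p).$$

*Proof.* Constants hidden in $O(\cdot)$ may depend on $p,q,b$. They serve only to justify limits.

*Step 1: lifting the likelihood ratio.* Let $\bar p,\bar q$ be the convolutions of $p,q$ with $\mathcal N(0,b^{-2}I)$. Put $h=d\bar q/d\bar p$ and $\kappa=\mathrm{KL}(\bar q\|\bar p)\le\mathrm{KL}(q\|p)$.

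Take $u_\lambda,w_\lambda$ from Appendix A.2, and let $c=\sqrt{1+\lambda^2/b^2}$. By Lemma B.1, $\bar u_\lambda=c\,u_{\lambda/c}$ and $\bar w_\lambda=c\,w_{\lambda/c}$ are trajectories for $\bar p$ and $\bar q$, defined for all $\lambda\ge0$. Set $\eta(\lambda)=\frac12\mathbb E\|\bar u_\lambda-\bar w_\lambda\|^2$. The quantity to be bounded is $2\eta(0)$. Since $m^p,m^q$ are bounded and $b-\lambda/c=O(\lambda^{-2})$, we have $\eta(\lambda)\to0$ as $\lambda\to\infty$.

The density of $\bar u_\lambda$ relative to $\bar p_\lambda$ is
$$\phi_\lambda(w)=h\big(b^{-1}T^p_{\lambda/c\to b}(w/c)\big)\in[\alpha,\alpha e^L].$$
It is constant along $\bar p$-trajectories. Compact support makes $h$ and the maps $T^p$ uniformly Lipschitz, so $\|\nabla\phi_\lambda\|_\infty=O(1/c)$.

From now on, $\mathbb E$ refers to $(x,\varepsilon)\sim\bar p\otimes\mathcal N(0,I)$, and densities are taken relative to this law. A function of $e^sx+\varepsilon$ is said to have *level $s$*. With $\lambda=e^s$ and $w=\lambda x+\varepsilon$, define
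$$\Phi_s(x,\varepsilon)=\phi_\lambda(w),\qquad F_s=\mathbb E[\Phi_s\mid x].$$
Then $\partial_s\Phi_s=\langle\nabla\phi_\lambda(w),\lambda(x-m^{\bar p}_\lambda(w))\rangle$ has conditional mean zero given $w$. Thus
$$\mathbb E[g\,\partial_s\Phi_s]=0\quad\text{for every bounded $g$ of level $s$}.\tag{9}$$

Since $\mathbb E\|\lambda(x-m^{\bar p}_\lambda(w))\|^2\le\min(\lambda^2\mathbb E\|x\|^2,D)$, we have $\|\partial_s\Phi_s\|_{2}=O(e^{-|s|})$. The limits of $\Phi_s$ are $\Phi_{+\infty}=h(x)$ and $\Phi_{-\infty}=\phi_0(\varepsilon)$. Writing $\operatorname{Ent}f=\mathbb E[f\log f]$, both have entropy $\kappa$. In particular,
$$\|h-F_s\|_2=O(1\wedge e^{-s}),\qquad\|\log F_s\|_2=O(1\wedge e^{s}).\tag{10}$$

*Step 2: reduction to relative entropies.* Fix $\lambda=e^s$, and let $u=u(w)$ be the map that sends $\bar w_\lambda$ to $\bar u_\lambda$. Consider the density
$$\chi=\frac{\bar q_\lambda(w)}{\bar p_\lambda(w)}\exp\big(\lambda\langle u-w,x\rangle-\psi^{\bar p}_\lambda(u)+\psi^{\bar p}_\lambda(w)\big).$$
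Under each of the densities $h$ and $\chi$, the variable $w$ has law $\bar q_\lambda$. Given $w$, the variable $x$ follows the $\bar q$-posterior at $w$ under $h$, and the $\bar p$-posterior at $u$ under $\chi$.

In particular, $x$ has the same law under $\chi$ as under $\Phi_s$, so $\mathbb E[\chi\mid x]=F_s$. Also, $\log\chi-\lambda\langle u-w,x\rangle$ depends on $w$ alone. Therefore
$$-\lambda\dot\eta(\lambda)=\mathbb E[(h-\chi)\log\chi]\le\mathbb E[(h-F_s)\log F_s].$$
The inequality is Jensen's, conditionally on $x$, for the concave function $y\mapsto(h-y)\log y$.

Now integrate over $s\in\mathbb R$. By (10), replacing $h$ by $F_{s+J}$ changes the integral by $O((1+J)e^{-J})$. Moreover,
$$\mathbb E[(F_{s+J}-F_s)\log F_s]=\operatorname{Ent}F_{s+J}-\operatorname{Ent}F_s-\mathrm{KL}(F_{s+J}\|F_s),$$
and $\operatorname{Ent}F_s$ has limits $0$ at $-\infty$ and $\kappa$ at $+\infty$. Hence
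$$\eta(0)\le\lim_{J\to\infty}\Big(J\kappa-\int_{\mathbb R}\mathrm{KL}(F_{s+J}\|F_s)\,ds\Big).\tag{11}$$

*Step 3: an entropy identity across levels.* Let
$$U_\tau f(x,\varepsilon)=\mathbb E_\xi f\big(x,e^{-\tau}\varepsilon+\sqrt{1-e^{-2\tau}}\,\xi\big),\qquad\xi\sim\mathcal N(0,I),$$
be the Ornstein–Uhlenbeck semigroup in the noise variable. It is self-adjoint. We use two standard facts (Bakry et al., 2014), for densities bounded above and away from zero:
$$\frac d{d\tau}\mathrm{KL}(U_\tau f\|U_\tau g)=-\mathrm{FI}(U_\tau f\|U_\tau g),\qquad\operatorname{Ent}(U_\tau\phi_0)\le e^{-2\tau}\operatorname{Ent}\phi_0 .$$
Here $\mathrm{FI}(f\|g)=\mathbb E[f\|\nabla_\varepsilon\log(f/g)\|^2]$.

The formula for $U_\tau$ shows that it raises the level of a function by $\tau$. Thus $U_\tau\log U_\tau\Phi_s$ has level $s+2\tau$. Self-adjointness and (9) give
$$\mathbb E\big[(U_\tau\partial_s\Phi_{s+2\tau})\log U_\tau\Phi_s\big]=0,$$
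and consequently
$$\frac d{d\tau}\mathrm{KL}(U_\tau\Phi_{s+2\tau}\|U_\tau\Phi_s)=-\mathrm{FI}(U_\tau\Phi_{s+2\tau}\|U_\tau\Phi_s)+2\,\partial_s\operatorname{Ent}(U_\tau\Phi_{s+2\tau}).$$

Define
$$\mathcal R(\tau)=\int_{\mathbb R}\mathrm{KL}(U_\tau\Phi_{s+2\tau}\|U_\tau\Phi_s)\,ds,\qquad\mathcal F(\tau,J)=\int_{\mathbb R}\mathrm{FI}(U_\tau\Phi_{s+J}\|U_\tau\Phi_s)\,ds.$$
Integrate the last identity over $\tau\in[0,N]$ and $s\in\mathbb R$. The Fisher term has a fixed sign, and the entropy derivative is absolutely integrable by Step 1. We obtain
$$\mathcal R(N)+\int_0^N\mathcal F(\tau,2\tau)\,d\tau=2\int_0^N\big(\kappa-\operatorname{Ent}(U_\tau\phi_0)\big)d\tau\ \in\ \big[(2N-1)\kappa,\ 2N\kappa\big].\tag{12}$$

*Step 4: decay of the Fisher term.* We claim that
$$\mathcal F(\tau,J)\le CL(1+J)^2e^{-2\tau}\kappa\qquad(\tau\ge2,\ J>0).\tag{13}$$
Let $f=U_1\Phi_{s+J}$, $g=U_1\Phi_s$, and $\theta=\tau-1$. Fix $(x,\varepsilon)$, and view $f,g$ as functions of $\xi$ through the formula for $U_\theta$. Let $\hat f,\hat g$ be these functions normalized to have $\xi$-mean one. Both are at most $e^L$. Gaussian integration by parts gives
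$$\nabla_\varepsilon\log\frac{U_\theta f}{U_\theta g}=\frac{\mathbb E_\xi[\xi(\hat f-\hat g)]}{\sqrt{e^{2\theta}-1}} .$$
For a unit vector $v$, Jensen's inequality gives
$$\mathbb E_\xi[\hat f\langle v,\xi\rangle^2]\le4\log\mathbb E_\xi\big[\hat fe^{\langle v,\xi\rangle^2/4}\big]\le4(L+\log\sqrt2)\le6L,$$
and likewise for $\hat g$. Factoring $\hat f-\hat g$ as a difference of squares and using Cauchy–Schwarz,
$$\|\mathbb E_\xi[\xi(\hat f-\hat g)]\|^2\le24L\,\mathbb E_\xi\Big(\sqrt{\hat f}-\sqrt{\hat g}\Big)^2\le96L\,\frac{\mathbb E_\xi(\sqrt f-\sqrt g)^2}{U_\theta f}.$$
The last step uses $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$ in $L^2$. Hence
$$\mathrm{FI}(U_\tau\Phi_{s+J}\|U_\tau\Phi_s)\le CLe^{-2\tau}\|\sqrt f-\sqrt g\|_2^2 .$$

Split the lag $J$ into $n=\lceil J/2\rceil$ equal parts, so that $J/(2n)\le1$. The triangle inequality, the bound $\|\sqrt{f_1}-\sqrt{f_2}\|_2^2\le\mathrm{KL}(f_1\|f_2)$, and data processing give
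$$\int_{\mathbb R}\big\|\sqrt{U_1\Phi_{s+J}}-\sqrt{U_1\Phi_s}\big\|_2^2\,ds\le n^2\,\mathcal R\Big(\frac J{2n}\Big)\le nJ\kappa,$$
where the last inequality is (12). This proves (13).

*Step 5: conclusion.* Since $U_\tau\Phi_s\to F_s$ as $\tau\to\infty$,
$$\mathcal R(N)-\int_{\mathbb R}\mathrm{KL}(F_{s+2N}\|F_s)\,ds=\int_N^\infty\mathcal F(\tau,2N)\,d\tau .$$
By (13), this tends to zero as $N\to\infty$. Combining (11) with the lower bound in (12) yields
$$\eta(0)\le\kappa+\int_0^\infty\mathcal F(\tau,2\tau)\,d\tau .$$
Split this integral at $N_0=2+\log L$. The first part is at most $2N_0\kappa$ by (12), and the second is at most $C\kappa$ by (13). □

### C.2 Proof of Theorem 6.1

*Proof.* Let $b=(1-\epsilon)/\epsilon$. By (1), the quantity to be bounded is
$$\sum_j\pi_j\|T^p_{b\to0}-T^{q^j}_{b\to0}\|^2_{L^2(q_b^j)}.$$
We may assume compact support. Indeed, condition the labeled data on $\|x_0\|\le R$ and let $R\to\infty$. The weights and noised densities converge. The posterior means converge locally uniformly, so the flow maps converge pointwise. Fatou's lemma then transfers the bound.

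Fix a component $q$ with weight $\pi$, and put $\ell=1+\log(1/\pi)$. Interpolate by
$$p^{(n)}=(1-2^{-n})q+2^{-n}p,\qquad n\ge0 .$$
The ratio $dp^{(1)}/dp^{(0)}$ lies in $[1/2,1/\pi]$, and $\mathrm{KL}(p^{(1)}\|p^{(0)})\le\ell$. For $n\ge1$, the ratio $dp^{(n+1)}/dp^{(n)}$ lies in $[1/2,3/2]$, so
$$\mathrm{KL}(p^{(n+1)}\|p^{(n)})\le\int\Big(\frac{dp^{(n+1)}}{dp^{(n)}}-1\Big)^2dp^{(n)}\le\frac12\int|dp^{(n+1)}-dp^{(n)}|\le2^{-n}.$$
Also $q\le2p^{(n+1)}$ for all $n\ge0$, and $T^{p^{(n)}}_{b\to0}\to T^q_{b\to0}$ pointwise. Proposition C.1, the triangle inequality, and Fatou's lemma give
$$\|T^p_{b\to0}-T^q_{b\to0}\|_{L^2(q_b)}\le C\sqrt{\ell(1+\log\ell)}+C\sum_{n\ge1}2^{-n/2}\le C\sqrt{\ell(1+\log\ell)} .$$

It remains to average the square of this bound over the components. Those with $\pi_j\ge K^{-2}$ have $\ell\le1+2\log K$, so together they contribute at most $C\log K\log\log(8K)$. Each remaining component contributes at most $C\sqrt{\pi_j}\le C/K$. Summing proves the theorem. □
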